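# Federated Learning Under Concept Shift with One Bit per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex federated learning when the clients share an input distribution, known to the server, but label their inputs arbitrarily. We show that, up to logarithmic factors, training a model then needs no more uplink communication than estimating a single gradient does in the worst case. Our method, SLICE, samples $\widetilde{\mathcal O}(\varepsilon^{-2})$ stateless clients, receives **one bit** from each, and finds an $\varepsilon$-stationary point. It applies to any continuously differentiable, nonnegative loss with bounded gradient variance. The bound does not depend on the dimension, the number of clients, the smoothness of the model or the initial gap. Existing methods for sampled clients use order $\varepsilon^{-3}$ contacts with a full vector in each. We prove a lower bound for arbitrary protocols that matches ours up to logarithms. We also treat unbounded gradient variance and mismatched inputs.

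## 1 Introduction

Federated learning trains one model on data held by many clients (McMahan et al., 2017). Its scarcest resource is usually the bandwidth from the clients to the server. The goal is to solve

$$\min_{w\in\mathbb R^d} f(w)=\frac1M\sum_{m=1}^M f_m(w),\qquad f_m(w)=\mathbb E_{z\sim P_m}\,\ell(w;z). \tag{1}$$

Throughout, the loss $\ell\ge0$ is known to everyone and continuously differentiable in $w$. It need not be convex. We seek a point with $\|\nabla f(w)\|\le\varepsilon$, and write $f_*=\inf f$ and $\Delta=f(w_0)-f_*$. To avoid measure theory we take the data space $\mathcal Z$ to be finite. No communication bound depends on its size.

A common form of heterogeneity is *concept shift*: clients see the same kind of inputs but disagree about the labels (Kairouz et al., 2021). The SABER paper (Anonymous) takes this as its motivating case and models it by second-order heterogeneity, $\|\nabla^2f_m-\nabla^2f\|\le\delta$. It obtains $\mathcal O(M+\sqrt M\delta\Delta\varepsilon^{-2})$ client contacts. If only sampled clients are available, its analysis gives order $\varepsilon^{-3}$ contacts.

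However, concept shift does not make $\delta$ small for nonlinear models. For the squared loss with a predictor $n(w;x)$ and a shared input distribution,

$$\nabla^2f_m(w)-\nabla^2f(w)=\mathbb E_x\big[(\bar y(x)-y_m(x))\,\nabla^2n(w;x)\big],$$

where $y_m$ is the regression function of client $m$ and $\bar y$ is the average of these functions. This vanishes for linear predictors. For a neural network it can be as large as the curvature of the network itself. So the motivating question remains: *how much communication does non-convex learning under concept shift need?*

We answer it under an assumption on the data instead of the Hessians.

**Assumption 1.** *The server knows a distribution $Q$ with full support on $\mathcal Z$, and a number $\chi>0$, such that the densities $\rho_m=P_m/Q$ satisfy $\mathbb E_Q(\rho_m-1)^2\le\chi^2$ for all $m$.*

Under concept shift with $C$ classes, let $Q$ be the input distribution paired with uniformly random labels. Then $\rho_m(x,y)=C\,P_m(y|x)$, so Assumption 1 holds with $\chi^2=C-1$ **for every choice of labels**. The server needs no labeled data. If the clients' input distributions are only within $\chi^2$-divergence $c$ of the server's, the assumption holds with $\chi^2=C(1+c)-1$.

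For a vector-valued $X$, write $\operatorname{Var}_Q X=\mathbb E_Q\|X-\mathbb E_QX\|^2$.

**Assumption 2.** *For all $w$, $\operatorname{Var}_Q\nabla\ell(w;\cdot)\le\sigma^2$.*

We count the bits sent by clients. Server computation and downlink messages are not charged, and we discuss both in Section 3.1.

Table 1: Cost of finding an $\varepsilon$-stationary point, without logarithms. Rows 2 and 3 show only the dependence on $\varepsilon$. Rows 1 and 2 need no reference distribution, so their assumptions are incomparable with ours.

| Algorithm | Setting | Client contacts | Message |
|---|---|---|---|
| SABER, I-CGM | second-order, full synchronization available | $M+\sqrt M\delta\Delta\varepsilon^{-2}$ | $d$ numbers |
| SABER, MimeMVR, CE-LSGD, SPAM | second-order, bounded variance | $\varepsilon^{-3}$ | $d$ numbers |
| SPIDER on sampled labels | concept shift, bounded variance, smooth loss | $\varepsilon^{-3}$ | one label |
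| **SLICE (Theorem 1)** | Assumptions 1, 2 | $\chi^2\sigma^2\varepsilon^{-2}$ | **one bit** |
| **Lower bound (Theorem 4)** | Assumptions 1, 2 | $\min\{M,\chi^2\sigma^2\varepsilon^{-2}\}$ | unlimited |

Our contributions are the following.

- We give a method that finds an $\varepsilon$-stationary point from $\widetilde{\mathcal O}(\chi^2\sigma^2\varepsilon^{-2})$ bits in total. It keeps no client state and never synchronizes all clients.
- For smooth losses with unbounded gradient variance, we obtain $\widetilde{\mathcal O}\big(Md+(Md\,\chi L\Delta\varepsilon^{-2})^{2/3}\big)$ bits, with an analogous bound under the Polyak-Łojasiewicz (PŁ) condition.
- We give a variant that tolerates mismatched inputs and finite datasets. Each of its messages is one partial derivative.
- We prove that every protocol needs $\Omega(\min\{Md,\chi^2\sigma^2\varepsilon^{-2}\})$ bits. This determines the bit complexity, up to logarithms, whenever $Md\ge\chi^2\sigma^2\varepsilon^{-2}$.

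## 2 Related Work

**Methods for second-order heterogeneity.** I-CGM (Jiang et al., 2025) refines the guarantees of SABER. For sampled clients, MimeMVR (Karimireddy et al., 2021), CE-LSGD (Patel et al., 2022) and SPAM (Karagulyan et al., 2024) reach the rate $\varepsilon^{-3}$. Oracle lower bounds support both this rate (Arjevani et al., 2023; Patel et al., 2022) and the rate $\sqrt M\varepsilon^{-2}$ (Peng et al., 2026). They treat the loss as a black box, so they do not cover our setting. There the natural baseline is to draw inputs at the server, ask random clients for labels, and run SPIDER (Fang et al., 2018). This still uses order $\varepsilon^{-3}$ labels.

**Public data and scalar messages.** Woodworth et al. (2023) use a fixed proxy loss to reduce access to the true one. Federated distillation exchanges predictions on a public dataset (Li & Wang, 2019). Zeroth-order federated methods exchange seeds and scalars, but their iteration counts depend on the dimension or on an effective rank (Li et al., 2025).

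**Techniques we build on.** Maintaining a synthetic distribution and correcting it when it fails a test is the idea behind private multiplicative weights (Hardt & Rothblum, 2010) and multicalibration (Hébert-Johnson et al., 2018). Ullman (2015) applied it to convex minimization, with tests built from gradients. That approach makes order $\varepsilon^{-2}$ corrections, and estimating each one afresh takes order $\varepsilon^{-2}$ clients.

Our update is recursive least squares with the projection of the online Newton step (Hazan et al., 2007). Grouping observations by their uncertainty goes back to Auer (2002). The ingredient that we believe to be new is the splitting of each test into spectral slices, together with Lemma 3. It brings the *total* number of clients down to that of one correction, up to logarithms.

## 3 A new method

For functions on $\mathcal Z$, let $\langle a,b\rangle_Q=\mathbb E_Q[ab]$. Write $(q\otimes q)e=\langle q,e\rangle_Q\,q$ and $\|e\|_A^2=\langle e,Ae\rangle_Q$. Let $\mathcal K=\{\rho\ge0:\mathbb E_Q\rho=1\}$ be the set of densities, and define

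$$F_\rho(w)=\mathbb E_Q[\rho(z)\ell(w;z)],\qquad \bar\rho=\frac1M\sum_m\rho_m .$$

Then $f=F_{\bar\rho}$. The server keeps an estimate $\hat\rho_k\in\mathcal K$, trains a model on it, and asks a client one question about the result. It cannot learn $\bar\rho$ from so few bits. It only needs $\hat\rho_k$ to predict the gradient at the model that $\hat\rho_k$ itself produces.

A question is a function $q$ on $\mathcal Z$, and the exact answer of client $m$ is $\langle q,\rho_m-1\rangle_Q$. For a random client this has second moment $\langle q,\Sigma q\rangle_Q$, where

$$\Sigma=\frac1M\sum_m(\rho_m-1)\otimes(\rho_m-1),\qquad\operatorname{tr}\Sigma\le\chi^2 .$$

So clients disagree strongly in only a few directions. The difficulty is that these directions are unknown, and every gradient may mix them with a new direction. Each new direction would then be measured through the same large noise. SLICE avoids this by separating directions according to how often they have been asked about.

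Fix the number of iterations $K$, and set

$$J=\lfloor\log_2K\rfloor+1,\qquad s=\frac{\chi}{\sqrt K},\qquad\omega=2\ln(1+\sqrt K),\qquad p(\tau)=\frac1{\omega(|\tau|+s)} .$$

The function $p$ is a probability density on $[-\chi,\chi]$.

**Algorithm 1** SLICE (**S**pectrally **L**ayered **I**nference of **C**lient **E**xpectations)

Start from $\hat\rho_1\equiv1$ and $A_1=I$. For $k=1,\dots,K$:

1. **Train.** Find an approximate stationary point $w_k$ of $F_{\hat\rho_k}$. Set $X_k(z)=\nabla\ell(w_k;z)$.
2. **Center.** Let $u_i$ be the $i$-th coordinate of $X_k-\mathbb E_QX_k$, and let $V_k=\sum_i\|u_i\|_Q^2$. If $V_k=0$, keep the state and skip steps 3–5.
3. **Slice.** Let $\Pi_j$ project onto the eigenvectors of $A_k$ with eigenvalues in $[2^j,2^{j+1})$. Draw $(i,j)$ with probability $\|\Pi_ju_i\|_Q^2/V_k$. Set $j_k=j$ and $q_k=\Pi_ju_i/\|\Pi_ju_i\|_Q$.
4. **Ask.** Independently draw a uniform client $m_k$ and a threshold $\tau_k\sim p$. Receive the bit
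$$b_k=\mathbf 1\{\mathbb E_{P_{m_k}}q_k>\mathbb E_Qq_k+\tau_k\},$$
and decode it as $a_k=(b_k-\mathbf 1\{\tau_k<0\})/p(\tau_k)$.
5. **Update.** Set $A_{k+1}=A_k+q_k\otimes q_k$. Let $\hat\rho_{k+1}$ be the projection onto $\mathcal K$, in the norm $\|\cdot\|_{A_{k+1}}$, of
$$\hat\rho_k+\big(a_k-\langle q_k,\hat\rho_k-1\rangle_Q\big)A_{k+1}^{-1}q_k .$$

Return $w_k$ for a uniformly random $k$.

Since $I\preceq A_k\preceq KI$, only the slices $j=0,\dots,J-1$ occur. Under concept shift, $\mathcal K$ may be restricted to densities with the known input marginal. Step 1 is then ordinary training on soft labels.

### 3.1 Solving the subproblem

The server may use any optimizer with the following guarantee.

**Assumption 3** (Inexact solution). *Step 1 returns a point with $\|\nabla F_{\hat\rho_k}(w_k)\|\le\gamma$.*

Such a point exists for every $\gamma>0$: take a minimizer of the coercive function $F_{\hat\rho_k}(w)+\gamma\sqrt{1+\|w\|^2}$. For smooth losses, gradient descent finds one. The remaining work in an iteration is an eigendecomposition and a convex quadratic program in $|\mathcal Z|$ variables. The method therefore trades substantial server computation for communication.

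If $Q$, the solver and the random seed are public, the server's state is a function of the bits received so far. On a broadcast channel, these $K$ bits are then the entire communication. Over private links, a sampled client must also download either its question or the earlier bits.

### 3.2 Convergence theory

We first check that one bit behaves like an unbiased answer with small relative error.

**Lemma 1.** Conditionally on the past and on $q_k$,
$$\mathbb E[a_k]=\langle q_k,\bar\rho-1\rangle_Q,\qquad\mathbb E[a_k^2]\le\omega\big(\langle q_k,\Sigma q_k\rangle_Q+s^2/2\big).$$

Next, let $e_k=\hat\rho_k-\bar\rho$ and $\mathcal L_k=\|e_k\|_{A_k}^2$. This Lyapunov function decreases with the error on the current question, and increases with the noise in the answer.

**Lemma 2.** Conditionally on the past and on $q_k$,
$$\mathbb E[\mathcal L_{k+1}]\le\mathcal L_k-\tfrac12\langle q_k,e_k\rangle_Q^2+2^{-j_k}\,\mathbb E[a_k^2].$$

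The last lemma is the reason for slicing. It shows that no direction contributes much noise, however the questions are chosen.

**Lemma 3.** On every run, summing over the iterations that are not skipped,
$$\sum_k2^{-j_k}\,q_k\otimes q_k\preceq2J\,I .$$

The three lemmas give a guarantee that holds for any statistics $X_k$, not only for gradients.

**Proposition 1.** *Let Assumption 1 hold. Run steps 2–5 with arbitrary vector-valued functions $X_k$, each chosen after seeing the whole past, including $\hat\rho_k$. Then, with $0/0=0$,*
$$\sum_{k=1}^K\mathbb E\left[\frac{\|\mathbb E_Q[(\hat\rho_k-\bar\rho)X_k]\|^2}{\operatorname{Var}_QX_k}\right]\le12\chi^2J^3 .$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 receives at most $K$ bits and satisfies*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(w_k)\|^2\le\frac{24\chi^2\sigma^2J^3}{K}+2\gamma^2 .$$

*Proof sketch.* Sum Lemma 2 over $k$. By Lemmas 1 and 3, the total noise is $\mathcal O(J^2\chi^2)$, although there are $K$ noisy answers. A random slice detects at least a $1/J$ fraction of the normalized squared error, which gives Proposition 1. The theorem is its special case $X_k=\nabla\ell(w_k;\cdot)$. Full proofs are in Appendix A. □

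Let $T=\chi^2\sigma^2/\varepsilon^2\ge2$ and $\gamma=\varepsilon/2$. Then $K=\mathcal O(T\log^3T)$ bits give an output $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$. For concept shift with $C$ classes, this is $\widetilde{\mathcal O}(C\sigma^2/\varepsilon^2)$ bits.

### 3.3 Rates under smoothness and the PŁ assumption

With full synchronization, SABER needs no bound on gradient variance. We can likewise replace Assumption 2 by a second-order condition.

**Assumption 4.** *For all $w,w'$, $\operatorname{Var}_Q\big(\nabla\ell(w;\cdot)-\nabla\ell(w';\cdot)\big)\le L^2\|w-w'\|^2$.*

We run a single copy of Algorithm 1 and divide it into epochs of $Md$ iterations. Each epoch has an anchor $x$, initially $w_0$, and an estimate $v$ of $\nabla f(x)$. In step 1 the server now solves the SABER subproblem, with its learned loss in place of a client's loss:

$$\phi_k(w)=F_{\hat\rho_k}(w)+\langle v-\nabla F_{\hat\rho_k}(x),w-x\rangle+\frac1{2\eta}\|w-x\|^2. \tag{2}$$

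At the end of an epoch, the server picks one of its iterates at random and collects the objective value and gradient there. It stops if the gradient is small, and moves the anchor if the value has decreased. Appendix A.5 specifies $X_k$ and the tolerances. As in Jiang et al. (2023), an online learning bound limits the number of failed steps.

**Theorem 2.** *Under Assumptions 1 and 4, with a suitable $\eta$, this method finds a point with $\|\nabla f(w)\|\le\varepsilon$ with probability at least $2/3$, using*
$$\widetilde{\mathcal O}\left(Md+\Big(\frac{Md\,\chi L\Delta}{\varepsilon^2}\Big)^{2/3}\right)\ \text{bits}.$$
*If also $\|\nabla f(w)\|^2\ge2\mu(f(w)-f_*)$ for all $w$, then $\widetilde{\mathcal O}\big(Md+(Md\,\chi L/\mu)^{2/3}\big)$ bits suffice. The hidden factors are polylogarithmic in the problem parameters and in the magnitude of the transmitted numbers.*

By Cauchy–Schwarz, Assumptions 1 and 4 give second-order heterogeneity with $\delta=2\chi L$. Put $\kappa=\chi L\Delta/\varepsilon^2$. With this $\delta$, the SABER bound equals the cost of $1+\kappa/\sqrt M$ full synchronizations. Ours equals the cost of $1+(\kappa/\sqrt{Md})^{2/3}$, up to logarithms. On a particular instance, the true $\delta$ may of course be smaller than $2\chi L$.

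### 3.4 Mismatched inputs

In practice, the server and the clients hold different finite samples, so densities need not exist. We can weaken Assumption 1 to cover this case.

**Assumption 5.** *There are $\rho_m\in\mathcal K$ with $\|\rho_m-1\|_Q\le\chi$ and $\|\nabla f_m(w)-\nabla F_{\rho_m}(w)\|\le\zeta$ for all $m$ and $w$.*

Here $f_m$ may be any differentiable function. For example, under concept shift let $Q$ be the server's unlabeled sample with uniform labels, and let $f_m$ be an empirical loss. The choice $\rho_m(x,y)=CP_m(y|x)$ gives $\chi^2=C-1$, and $\zeta$ is at most the sum of two uniform sampling errors.

For this setting we allow repeated contacts with a sampled panel of clients. The method combines multilevel Monte Carlo (Giles, 2008) with randomized Kaczmarz steps (Strohmer & Vershynin, 2009).

**Algorithm 2** Panel version

Sample $2^{J-1}$ clients independently and uniformly. For $0\le j<J$, let $f^{(j)}$ be the average loss of the first $2^j$ of them. Put $f^{(-1)}=F_1$ and $h_j=f^{(j)}-f^{(j-1)}$. Start from $\hat c_0=\dots=\hat c_{J-1}=0$. For $k=1,\dots,K$:

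1. Set $\hat\rho_k=1+\sum_j\hat c_j$. Compute $w_k$ and the functions $u_i$ as in Algorithm 1.
2. Draw $(i,j)$ with probability $2^{-j-1}\|u_i\|_Q^2/\sigma^2$. With the remaining probability, skip steps 3 and 4.
3. Receive $\partial_if_m(w_k)$ from the first $2^j$ clients. Add $\big(\partial_ih_j(w_k)-\langle u_i,\hat c_j\rangle_Q\big)u_i/\|u_i\|_Q^2$ to $\hat c_j$.
4. Project $(\hat c_j)_j$ onto $\{1+\sum_jc_j\in\mathcal K\}$ in the norm $\big(\sum_j2^{j+1}\|c_j\|_Q^2\big)^{1/2}$.

**Theorem 3.** *Under Assumptions 2, 3 and 5, Algorithm 2 receives at most $KJ/2$ partial derivatives in expectation, and*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(w_k)\|^2\le\frac{16\chi^2\sigma^2J^2}K+20J^2\zeta^2+4\gamma^2 .$$

So the dimension-free rate persists down to the level of the mismatch, up to a logarithm.

## 4 Lower bound

We allow any protocol in which the server adaptively selects clients and receives bits from them. A bit may depend arbitrarily on the sender's distribution, the transcript and randomness. Computation, client memory and server messages are free. The server produces the output $\hat w$.

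**Theorem 4.** *Let $T=\chi^2\sigma^2/\varepsilon^2\ge16$, and fix $M,d\ge1$. Suppose a protocol guarantees $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$ on all instances satisfying Assumptions 1 and 2. Then, in the worst case:*

1. *it receives at least $\min\{Md,T\}/192$ bits;*
2. *it contacts at least $\min\{M,T\}/192$ clients, even if messages have unlimited length.*

*The hard instances have a common input distribution, binary client labels, and $\nabla^2f_m=I$.*

The proof is a standard information argument from distributed mean estimation (see Braverman et al., 2016). On these instances $\nabla f(w)=w+\nabla f(0)$, so the task is exactly to estimate one gradient. When $Md\ge T$, Theorem 1 shows that an arbitrary non-convex model costs at most a factor $\mathcal O(\log^3T)$ more.

## 5 Conclusion

Under concept shift with a known input distribution, non-convex federated learning needs $\widetilde\Theta(\chi^2\sigma^2/\varepsilon^2)$ uplink bits whenever $Md\ge\chi^2\sigma^2/\varepsilon^2$. One bit from each sampled client is enough, and the curvature and size of the model play no role. We have not determined the exact logarithmic factor, or whether the second term in Theorem 2 is optimal. Our results are theoretical, and reducing the server computation and the downlink cost remains open.

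## References

Anonymous. Federated learning under second-order data heterogeneity. Manuscript under review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

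Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

R. Jiang, Q. Jin, A. Mokhtari. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. *COLT*, 2023.

X. Jiang, A. Rodomanov, S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.

P. Kairouz et al. Advances and open problems in federated learning. *Foundations and Trends in Machine Learning*, 2021.

A. Karagulyan, E. Shulgin, A. Sadiev, P. Richtárik. SPAM: Stochastic proximal point method with momentum variance reduction for non-convex cross-device federated learning. arXiv preprint, 2024.

S. P. Karimireddy et al. Breaking the centralized barrier for cross-device federated learning. *NeurIPS*, 2021.

D. Li, J. Wang. FedMD: Heterogenous federated learning via model distillation. arXiv preprint, 2019.

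Z. Li et al. Achieving dimension-free communication in federated learning via zeroth-order optimization. *ICLR*, 2025.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 2009.

J. Ullman. Private multiplicative weights beyond linear queries. *PODS*, 2015.

B. Woodworth, K. Mishchenko, F. Bach. Two losses are better than one: Faster optimization using a cheaper proxy. *ICML*, 2023.

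# A Theory

## A.1 Proof of Lemma 1

Fix the client $m$ and put $t=\langle q_k,\rho_m-1\rangle_Q$. Since $\|q_k\|_Q=1$, we have $|t|\le\chi$. The bit is $b_k=\mathbf 1\{t>\tau_k\}$. Hence, almost surely, $b_k-\mathbf 1\{\tau_k<0\}$ equals $\operatorname{sign}(t)$ when $\tau_k$ lies between $0$ and $t$, and is zero otherwise. Averaging over $\tau_k$ gives

$$\mathbb E[a_k\mid m]=t,\qquad\mathbb E[a_k^2\mid m]=\int_0^{|t|}\omega(\tau+s)\,d\tau=\omega\Big(\frac{t^2}2+s|t|\Big)\le\omega\Big(t^2+\frac{s^2}2\Big).$$

Now average over $m$. □

## A.2 Proof of Lemma 2

Write $c=\langle q_k,e_k\rangle_Q$ and $\nu=a_k-\langle q_k,\bar\rho-1\rangle_Q$. By Lemma 1, $\mathbb E\nu=0$ and $\mathbb E\nu^2\le\mathbb E a_k^2$.

Since $q_k$ is a unit vector in slice $j_k$, we have $\lambda_0:=\langle q_k,A_k^{-1}q_k\rangle_Q\le2^{-j_k}\le1$. The Sherman–Morrison formula gives

$$\lambda:=\langle q_k,A_{k+1}^{-1}q_k\rangle_Q=\frac{\lambda_0}{1+\lambda_0}\le\min\{\tfrac12,2^{-j_k}\}.$$

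The set $\mathcal K$ is closed and convex and contains $\bar\rho$, so the projection does not increase the distance to $\bar\rho$. Therefore

$$\mathcal L_{k+1}\le\big\|e_k+(\nu-c)A_{k+1}^{-1}q_k\big\|_{A_{k+1}}^2=\mathcal L_k+c^2+2c(\nu-c)+\lambda(\nu-c)^2 .$$

The expectation of the right-hand side is $\mathcal L_k-(1-\lambda)c^2+\lambda\,\mathbb E\nu^2$. The two bounds on $\lambda$ finish the proof. □

## A.3 Proof of Lemma 3

Skipped iterations change nothing, so we ignore them. Fix $j$. Let $W_k$ be the span of the eigenvectors of $A_k$ with eigenvalues at least $2^{j+1}$. By construction,

$$q_k\in W_k\ \text{ if }j_k>j,\qquad q_k\in W_k^\perp\ \text{ if }j_k\le j .$$

In both cases $W_k$ is invariant under $A_{k+1}=A_k+q_k\otimes q_k$. On $W_k$ we have $A_{k+1}\succeq A_k\succeq2^{j+1}I$. Hence $W_k\subseteq W_{k+1}$.

Now keep only the questions from slices up to $j$:

$$B_k=I+\sum_{t<k:\ j_t\le j}q_t\otimes q_t .$$

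The difference $A_k-B_k$ is a sum of terms $q_t\otimes q_t$ with $q_t\in W_t\subseteq W_k$, so it vanishes on $W_k^\perp$. Thus $B_k=A_k$ on $W_k^\perp$. In particular, $W_k^\perp$ is invariant under $B_k$, and $B_k$ has norm at most $2^{j+1}$ there. Since $B_k$ is self-adjoint, $W_k$ is invariant under $B_k$ as well.

We show by induction that $\|B_k\|\le2^{j+1}+1$. This holds for $B_1=I$. If $j_k>j$, then $B_{k+1}=B_k$. If $j_k\le j$, then $q_k\in W_k^\perp$, so $B_{k+1}$ is block diagonal with respect to $W_k\oplus W_k^\perp$. Its block on $W_k$ is unchanged, and its block on $W_k^\perp$ has norm at most $2^{j+1}+1$. This completes the induction.

It follows that

$$\sum_{k:\ j_k=j}q_k\otimes q_k\preceq B_{K+1}-I\preceq2^{j+1}I .$$

Multiply by $2^{-j}$ and sum over the $J$ values of $j$. □

## A.4 Proofs of Proposition 1 and Theorem 1

By Lemma 3, on every run,

$$\sum_k2^{-j_k}\langle q_k,\Sigma q_k\rangle_Q=\operatorname{tr}\Big(\Sigma\sum_k2^{-j_k}q_k\otimes q_k\Big)\le2J\chi^2 .$$

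We also have $Ks^2=\chi^2$ and $\mathcal L_1=\|1-\bar\rho\|_Q^2\le\chi^2$. Summing Lemma 2 and using Lemma 1, we obtain

$$\tfrac12\,\mathbb E\sum_k\langle q_k,e_k\rangle_Q^2\le\chi^2+\omega\big(2J+\tfrac12\big)\chi^2 .$$

Since $\omega\le2\ln2+\ln K\le2J$, this gives

$$\mathbb E\sum_k\langle q_k,e_k\rangle_Q^2\le(2+8J^2+2J)\chi^2\le12J^2\chi^2. \tag{3}$$

Condition on the past and on $X_k$, with $V_k=\operatorname{Var}_QX_k>0$. The projections $\Pi_j$ sum to the identity. The sampling rule and Cauchy–Schwarz therefore give

$$\mathbb E\langle q_k,e_k\rangle_Q^2=\frac1{V_k}\sum_{i,j}\langle\Pi_ju_i,e_k\rangle_Q^2\ge\frac1{JV_k}\sum_i\langle u_i,e_k\rangle_Q^2=\frac{\|\mathbb E_Q[e_kX_k]\|^2}{JV_k}.$$

The last equality uses $\mathbb E_Qe_k=0$. For the same reason, $\mathbb E_Q[e_kX_k]=0$ when $V_k=0$. Together with (3), this proves Proposition 1.

For Theorem 1, note that $\nabla f(w_k)=\nabla F_{\hat\rho_k}(w_k)-\mathbb E_Q[e_kX_k]$ and $V_k\le\sigma^2$. Hence

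$$\sum_k\mathbb E\|\nabla f(w_k)\|^2\le2K\gamma^2+2\sigma^2\cdot12\chi^2J^3 .\qquad\square$$

## A.5 Proof of Theorem 2

**The method.** Run at most $S$ epochs, so that $K=SMd$.

A synchronization at $w$ collects rounded values and gradients from all clients. It yields $v(w)$ and $\tilde f(w)$ with

$$\|v(w)-\nabla f(w)\|\le\varepsilon/16,\qquad f(w)\le\tilde f(w)\le f(w)+\theta .$$

Take $\theta=\eta\varepsilon^2/24$ in general, and $\theta=\min\{\eta\varepsilon^2/24,\ \varepsilon^2/(4\mu)\}$ in the PŁ case. A synchronization costs $\widetilde{\mathcal O}(Md)$ bits. The method begins with one at $w_0$.

In each iteration, use (2) with $v=v(x)$, and find $w_k$ such that

$$\phi_k(w_k)\le\phi_k(x),\qquad\|\nabla\phi_k(w_k)\|\le\varepsilon/16 .$$

Such a point exists because $\phi_k$ is coercive. Write $r=\|w_k-x\|$ and $D_h(w,x)=h(w)-h(x)-\langle\nabla h(x),w-x\rangle$. Run steps 2–5 with

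$$X_k(z)=\left(\frac{\nabla\ell(w_k;z)-\nabla\ell(x;z)}r,\ \frac{2D_{\ell(\cdot;z)}(w_k,x)}{r^2}\right).$$

Set $X_k=0$ if $r=0$ or if the method has stopped.

At the end of an epoch, synchronize at a uniformly chosen iterate $w$ of that epoch. If $\|v(w)\|\le15\varepsilon/16$, stop and return $w$, which is then $\varepsilon$-stationary. Otherwise replace $x$ by $w$ if $\tilde f(w)<\tilde f(x)$.

**Few epochs are bad.** By Assumption 4, the first block of $X_k$ has variance at most $L^2$. The same holds for the second block, by Minkowski's inequality applied to

$$D_\ell(w_k,x)=\int_0^1\langle\nabla\ell(x+t(w_k-x))-\nabla\ell(x),\,w_k-x\rangle\,dt .$$

Put $\delta_k=\|\mathbb E_Q[e_kX_k]\|$. Proposition 1 gives $\sum_k\mathbb E\delta_k^2\le24\chi^2L^2J^3$.

Call an epoch *bad* if its chosen iterate has $\delta_k>1/(4\eta)$, and *good* otherwise. Each epoch has $Md$ iterates, so Markov's inequality gives

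$$\mathbb E[\#\text{bad epochs}]\le\frac{384\,\eta^2\chi^2L^2J^3}{Md}. \tag{4}$$

**Good epochs make progress.** Consider a good epoch that does not stop. Let $w=w_k$ be its chosen iterate, and put $g=\|\nabla f(w)\|$, so that $g>7\varepsilon/8$. For $h=f-F_{\hat\rho_k}$, goodness implies

$$\|\nabla h(w)-\nabla h(x)\|\le\frac r{4\eta},\qquad|D_h(w,x)|\le\frac{r^2}{8\eta}.$$

Differentiating (2) gives

$$\nabla f(w)=\nabla\phi_k(w)-\frac{w-x}\eta+(\nabla f(x)-v)+(\nabla h(w)-\nabla h(x)).$$

Hence $g\le\frac\varepsilon8+\frac{5r}{4\eta}\le\frac g7+\frac{5r}{4\eta}$. It follows that $r\ge\frac{24}{35}\eta g\ge\eta\varepsilon/2$. Consequently,

$$\begin{aligned}f(w)-f(x)&=\phi_k(w)-\phi_k(x)-\frac{r^2}{2\eta}+D_h(w,x)+\langle\nabla f(x)-v,w-x\rangle\\&\le-\frac{r^2}{2\eta}+\frac{r^2}{8\eta}+\frac{\varepsilon r}{16}\le-\frac{r^2}{4\eta}\le-\frac{\eta g^2}9 .\end{aligned}$$

Since $g^2\ge3\varepsilon^2/4$, we have $\theta\le\eta g^2/18$. Thus

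$$\tilde f(x)-\tilde f(w)\ge\frac{\eta g^2}{18}\ge\frac{\eta\varepsilon^2}{24}. \tag{5}$$

The quantity $\tilde f(x)-f_*$ is nonnegative, never increases, and starts at most at $\Delta+\theta$. So the number of good epochs that do not stop is at most

$$\Gamma_0=1+\frac{24\Delta}{\eta\varepsilon^2}.$$

In the PŁ case, $\tilde f(w)-f_*\le g^2/(2\mu)+\theta\le g^2/\mu$. By (5), each such epoch divides $\tilde f(x)-f_*$ by at least $1+\eta\mu/18$. It can occur only while this quantity is at least $\eta\varepsilon^2/24$. Using $\ln(1+a)\ge a/(1+a)$, the number of such epochs is at most

$$\Gamma_1=1+\Big(1+\frac{18}{\eta\mu}\Big)\ln\Gamma_0 .$$

**Parameters.** Let $\Gamma$ be the relevant one of these two bounds. Take the smallest integer $S$ with

$$S\ge2\Gamma,\qquad S\ge\frac{2304\,\eta^2\chi^2L^2J^3}{Md},$$

recalling that $J=\lfloor\log_2(SMd)\rfloor+1$. If the method does not stop, at least $S/2$ epochs are bad. By (4), this has probability at most $1/3$.

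In the general case, choose $\eta=\big(Md\Delta/(\chi^2L^2\varepsilon^2)\big)^{1/3}$. This gives $S=\widetilde{\mathcal O}\big(1+(\chi^2L^2\Delta^2/(Md\,\varepsilon^4))^{1/3}\big)$.

In the PŁ case, choose $\eta=\big(Md/(\mu\chi^2L^2)\big)^{1/3}$. This gives $S=\widetilde{\mathcal O}\big(1+(\chi^2L^2/(Md\,\mu^2))^{1/3}\big)$.

Each epoch costs $\widetilde{\mathcal O}(Md)$ bits, which proves both bounds. □

## A.6 Proof of Theorem 3

An iteration receives at most $\sum_j2^{-j-1}2^j=J/2$ numbers in expectation.

Let $\rho^{(j)}$ be the average of $\rho_m$ over the first $2^j$ panel members. Put $\rho^{(-1)}=1$ and $c_j=\rho^{(j)}-\rho^{(j-1)}$. For $j\ge1$, $c_j$ is half the difference of two independent averages of $2^{j-1}$ densities. Hence $\mathbb E\|c_j\|_Q^2\le2^{-j}\chi^2$, and this also holds for $j=0$. The potential

$$\Phi=\sum_j2^{j+1}\|\hat c_j-c_j\|_Q^2$$

therefore starts with expectation at most $2J\chi^2$. Step 4 does not increase it, because $1+\sum_jc_j=\rho^{(J-1)}\in\mathcal K$.

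Since $\mathbb E_Qc_j=0$, Assumption 5 gives $\partial_ih_j(w_k)=\langle u_i,c_j\rangle_Q+\beta_{ji}$ with $\sum_i\beta_{ji}^2\le4\zeta^2$. Step 3 changes only the component of $\hat c_j-c_j$ along $u_i$, and makes its inner product with $u_i$ equal to $\beta_{ji}$. So it changes $\|\hat c_j-c_j\|_Q^2$ by

$$\frac{\beta_{ji}^2-\langle u_i,\hat c_j-c_j\rangle_Q^2}{\|u_i\|_Q^2}.$$

Average over $(i,j)$, conditionally on the panel and the past. The expected decrease of $\Phi$ is at least

$$\frac1{\sigma^2}\Big(\sum_{i,j}\langle u_i,\hat c_j-c_j\rangle_Q^2-4J\zeta^2\Big)\ge\frac1{\sigma^2}\Big(\frac{\|R_k\|^2}J-4J\zeta^2\Big),$$

where $R_k=\nabla F_{\hat\rho_k}(w_k)-\nabla F_{\rho^{(J-1)}}(w_k)$ has coordinates $\sum_j\langle u_i,\hat c_j-c_j\rangle_Q$. Summing over $k$ gives

$$\frac1K\sum_k\mathbb E\|R_k\|^2\le\frac{2J^2\chi^2\sigma^2}K+4J^2\zeta^2 .$$

By the triangle inequality and Cauchy–Schwarz,

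$$\|\nabla f(w_k)\|\le\gamma+\|R_k\|+\sigma\|\rho^{(J-1)}-\bar\rho\|_Q+\zeta .$$

Moreover, $\mathbb E\|\rho^{(J-1)}-\bar\rho\|_Q^2\le\chi^2/2^{J-1}\le2\chi^2/K$. Square the last display, use $(\sum_{i=1}^4a_i)^2\le4\sum_ia_i^2$, and average over $k$. □

## A.7 Proof of Theorem 4

**Instances.** Put

$$D_0=\min\{Md,\lfloor T/16\rfloor\},\qquad n=\min\{d,D_0\},\qquad G=\lfloor D_0/n\rfloor,\qquad D=nG .$$

Then $1\le G\le M$ and $D_0/2\le D\le T/16$. Split the clients into $G$ groups, each holding a fraction $\alpha_a\ge1/(2G)$ of them. Give group $a$ an independent uniform vector $\xi_a\in\{\pm1\}^n$.

If $\chi\le1$, set $(\beta,\pi)=(\chi,1)$. Otherwise set $(\beta,\pi)=(1,2/(1+\chi^2))$.

The input $x$ is uniform on $\{1,\dots,n\}$. A client in group $a$ labels it $y\in\{\pm1\}$ with probability $(1+\beta y\xi_{a,x})/2$. Under $Q$, each of the labels $\pm1$ has probability $\pi/2$, and any remaining mass goes to a dummy label $0$. With $\mathbf e_x$ the $x$-th coordinate vector, the loss is

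$$\ell(w;x,y)=\tfrac12\|w-g\,y\,\mathbf e_x\|^2,\qquad g=\sigma/\sqrt\pi .$$

Direct calculation gives $\mathbb E_Q\rho_m^2=(1+\beta^2)/\pi=1+\chi^2$ and $\operatorname{Var}_Q\nabla\ell=g^2\pi=\sigma^2$. So Assumptions 1 and 2 hold. In addition,

$$\nabla f(w)=w-\frac{g\beta}n\sum_a\alpha_a\xi_a,\qquad g^2\beta^2\ge\frac{\chi^2\sigma^2}2,$$

where the vectors $\xi_a$ are padded with zeros.

**Bits.** Suppose the protocol receives at most $B$ bits. Fix its randomness, and let $Y$ be the transcript. The $D$ signs are independent and uniform. Pinsker's inequality and superadditivity of mutual information give

$$\frac12\sum_{a,i}\mathbb E\big[\mathbb E[\xi_{a,i}\mid Y]^2\big]\le\sum_{a,i}I(\xi_{a,i};Y)\le I(\xi;Y)\le B\ln2 .$$

Each bit depends only on the earlier bits and on one group's vector. So the inputs consistent with $Y$ form a product set, and the groups remain independent given $Y$. Since $\hat w$ is a function of $Y$,

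$$\mathbb E\|\nabla f(\hat w)\|^2\ge\frac{g^2\beta^2}{n^2}\sum_{a,i}\alpha_a^2\,\mathbb E\operatorname{Var}(\xi_{a,i}\mid Y)\ge\frac{\chi^2\sigma^2}{8D^2}\,(D-2B\ln2).$$

This bound survives averaging over the protocol's randomness. If $B\le D/3$, it is strictly larger than $\chi^2\sigma^2/(16D)\ge\varepsilon^2$, so the protocol fails on some instance. Therefore

$$B>\frac D3\ge\frac{D_0}6\ge\frac{\min\{Md,T\}}{192}.$$

**Clients.** Repeat the construction with $n=1$ and $G=D=\min\{M,\lfloor T/16\rfloor\}$. One bit now describes a client's entire distribution. A protocol that contacts at most $B$ clients, with messages of any length, can thus be simulated with $B$ bits. The bound above gives $B\ge\min\{M,T\}/192$. □
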